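# A Short Proof of Safeability for the ACAS X Collision Avoidance Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cleaveland, Mitsch, and Platzer model an encounter between two aircraft under ACAS X as a hybrid game. In their main theorem, the horizontal rate of closure is constant, the intruder's vertical acceleration is bounded, and the ownship can out-accelerate the intruder by a prescribed margin. The theorem gives the ownship a collision-avoiding strategy against every sequence of safeable advisories. Its mechanized proof takes 2782 tactic steps and uses real quantifier elimination.

This article proves the same theorem by hand, under the same hypotheses, from two short lemmas. A safeable advisory guarantees that one of two parabolas clears the intruder, and one integral inequality shows that the ownship can maintain this property. The property is equivalent to the existence of a safeable advisory, so the game never runs out of advisories. The same inequality covers pilots who comply with the advisory. It also covers the other six models of that work, once the ownship's acceleration margin is assumed in each.

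## 1 Introduction

An airborne collision avoidance system intervenes when two aircraft are close to a *Near Mid-Air Collision* (NMAC), in which their horizontal distance is at most $r_p$ and their vertical distance is at most $h_p$. Its advice must remain sound while the other pilot maneuvers. Cleaveland, Mitsch, and Platzer [2] established such guarantees for seven game models of ACAS X, using the theorem prover KeYmaera X. Their development culminates in safeability for a vertically-maneuvering intruder [2, Theorem 9.1]. We give an elementary proof of that theorem.

### 1.1 Safe and Safeable Advisories in ACAS X

ACAS X asks the pilot of the *ownship* to reach a target climb rate in order to avoid an *intruder*. Following Jeannin et al. [3], an advisory is *safe* if obeying it prevents an NMAC forever. It is *safeable* if it can be obeyed without an NMAC for a time $\epsilon$, after which a safe advisory is available. The later advisory may reverse the earlier one.

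The formula for safeability therefore joins two piecewise quadratic trajectories, and the target of the second is existentially quantified. Using it as a loop invariant means re-establishing all of this structure after the aircraft have moved.

### 1.2 Escape Regions and Hybrid Game Logic

Our proof uses an invariant that mentions no advisory. Measure the climb rate in the direction in which the ownship is to pass the intruder. Along each joined trajectory, this rate never increases faster than the minimum compliant acceleration $a_{\rm lo}$. If the joined trajectory clears the intruder, then so does the parabola that accelerates at $a_{\rm lo}$ from now on. The ownship can stay beyond that parabola whatever the intruder does within its acceleration bound.

Comparison with nominal trajectories comes from [3], and invariants defined by an evasive maneuver are well known in control [1, 5, 9]. Our contribution is the observation that safeability, with the advisory quantified out, is exactly such an invariant, and the short proof that results.

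Section 2 fixes notation and Section 3 proves the comparison lemma. Section 4 proves the main theorem and the existence of subsequent advisories. Sections 5 and 6, which the main theorem does not need, treat compliant pilots and the other models. Sections 7 and 8 compare the proof with earlier work.

## 2 Overview of the Modeling Approach

### 2.1 Dynamics

Let $r$ be the horizontal separation, $h$ the altitude of the intruder relative to the ownship, and $v$ the climb rate of the ownship relative to the intruder. A *flight* is a triple of functions $(r,h,v)$ on an interval $[0,\tau]$, $\tau\ge0$, with $v$ continuous and piecewise continuously differentiable, and
$$r'=-r_v,\qquad h'=-v .$$
The rate of closure $r_v$ is constant. Vertical separation matters only during the *conflict window*
$$W(r)=\{s\ge 0 : |r-r_vs|\le r_p\}.$$
Along any flight,
$$s\in W(r(\tau))\ \Longrightarrow\ \tau+s\in W(r(0)). \tag{1}$$

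### 2.2 Advisories

An advisory consists of a sense $w=\pm1$ and real target rates $v_{\rm lo},v_{\rm up}$. Together with the current rate $v$ and constants $a_{\rm lo},a_{\rm up}>0$, it determines a lower and an upper *nominal trajectory* [2, 3]. For $j\in\{{\rm lo},{\rm up}\}$, put
$$T_j=\frac{\max(0,w(v_j-v))}{a_j},\qquad \bar v_{\rm lo}=v_{\rm lo},\qquad \bar v_{\rm up}=w\max(wv_{\rm up},wv).$$
The nominal altitude gain and climb rate after time $s$ are
$$
\bigl(H_j(s),V_j(s)\bigr)=
\begin{cases}
\bigl(vs+\tfrac12wa_js^2,\ v+wa_js\bigr) & \text{if } 0\le s<T_j,\\[2pt]
\bigl(\bar v_js-\tfrac12wa_jT_j^2,\ \bar v_j\bigr) & \text{if } s\ge T_j .
\end{cases}
$$
If $T_j>0$, then $\bar v_j=v+wa_jT_j$, so the two branches agree at $T_j$. If $T_j=0$, only the second branch occurs. In both cases $H_j(s)=\int_0^sV_j$, and
$$
\begin{aligned}
wV_{\rm lo}(s)&=\min\bigl(wv+a_{\rm lo}s,\ wv_{\rm lo}\bigr),\\
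wV_{\rm up}(s)&=\min\bigl(wv+a_{\rm up}s,\ \max(wv_{\rm up},wv)\bigr).
\end{aligned}\tag{2}
$$

### 2.3 Games and Invariants

In differential game logic (dGL) [7], the formula $[\alpha]Q$ says that the ownship has a strategy for achieving $Q$ in the game $\alpha$. The opponent resolves assignments $x:=*$, choices $\cup$, and the finite number of repetitions of a loop ${}^*$. It also chooses how long to follow a differential equation, within the domain constraint written after $\&$. The opponent loses if it fails a test $?P$. Inside $(\cdot)^d$, choices and tests belong to the ownship instead.

We use the standard invariant rule [7]: if $P\to J$, $J\to[\alpha]J$, and $J\to Q$ are valid, then so is $P\to[\alpha^*]Q$. Assumptions on constants are tacitly part of every invariant.

## 3 Infinite-Time Safety for an Escape Maneuver

Fix a direction $\sigma=\pm1$, where $\sigma=1$ means passing above the intruder. The ownship's lead in this direction is $-\sigma h$, and its derivative is $\sigma v$. We describe a way of passing the intruder by a lower bound on that derivative.

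**Definition 3.1 (Certificate and escape region).** A *$\sigma$-certificate* for a state $(r,h,v)$ is a piecewise continuous function $f:[0,\infty)\to\mathbb R$ such that

- (F1) $f(0)\le\sigma v$;
- (F2) $f(s)-a_{\rm lo}s$ is nonincreasing;
- (F3) $-\sigma h+\int_0^sf>h_p$ for all $s\in W(r)$.

The *escape region* $E_\sigma$ consists of the states for which the line $f(s)=\sigma v+a_{\rm lo}s$ is a certificate:
$$E_\sigma\ \equiv\ \forall s\in W(r)\ \ \sigma(vs-h)+\tfrac12a_{\rm lo}s^2>h_p .$$
We write $J\equiv E_1\lor E_{-1}$.

If $|r|\le r_p$, then $0\in W(r)$, and $E_\sigma$ gives $-\sigma h>h_p$. Hence
$$J\ \to\ |r|>r_p\lor|h|>h_p. \tag{3}$$

**Lemma 3.2 (Comparison).** *Let $f$ be a $\sigma$-certificate for the initial state of a flight on $[0,\tau]$. If $\sigma v\ge f$ on $[0,\tau]$, then $E_\sigma$ holds at time $\tau$. In particular, every state with a $\sigma$-certificate satisfies $E_\sigma$.*

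*Proof.* Let $s\in W(r(\tau))$. By (F2), $f(\tau+q)\le f(\tau)+a_{\rm lo}q\le\sigma v(\tau)+a_{\rm lo}q$ for $q\ge0$. Therefore
$$
\begin{aligned}
\sigma\bigl(v(\tau)s-h(\tau)\bigr)+\tfrac12a_{\rm lo}s^2
&=-\sigma h(0)+\int_0^\tau\sigma v(q)\,dq+\int_0^s\bigl(\sigma v(\tau)+a_{\rm lo}q\bigr)\,dq\\
&\ge-\sigma h(0)+\int_0^{\tau+s}f(q)\,dq\ >\ h_p ,
\end{aligned}
$$
where the last step uses (1) and (F3). For the final assertion, take $\tau=0$ and use (F1). ∎

## 4 Safeability for a Vertically-Maneuvering Intruder

### 4.1 Model

The following is Model 7 of [2]. We omit only the assignment that copies the advisory into a variable that is never read. The safeable region $C$ is defined in Section 4.2.

$$
\begin{array}{r|l}
\text{init} & r_p\ge0\land h_p>0\land r_v\ge0\land c>0\land a_{\rm lo}>0\land(w=-1\lor w=1)\land{}\\
 & a_{\rm up}>a_{\rm lo}+2c\land a_{\max}\ge a_{\rm lo}+c\land\epsilon\ge0\land{}\\
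\text{region} & C\ \to\\
\text{advisory} & \bigl[\bigl(\,(w:=1\cup w:=-1);\ v_{\rm lo}:=*;\ v_{\rm up}:=*;\ ?C;\ t:=0;\\
\text{estimate} & \quad\bigl(\,(c_o:=*;\ ?(c_o\ge0))^d;\\
\text{ownship} & \qquad\bigl(\,(a_o:=*;\ ?(-a_{\max}\le a_o\le a_{\max}))^d;\\
\text{intruder} & \qquad\quad\bigl(a_i:=*;\ ?(-c_o<a_i<c_o);\ \mathit{motion}\bigr)^*\ \bigr)^*\ \bigr)^*\\
\neg\text{NMAC} & \bigr)^*\bigr]\ \bigl(|r|>r_p\lor|h|>h_p\bigr)
\end{array}\tag{4}
$$

Here *motion* is the opponent's choice among the three differential equations
$$\{r'=-r_v,\ h'=-v,\ v'=a_o-a_i,\ t'=1\ \ \&\ \ t\le\epsilon\land D\},$$
where $D$ is one of $wv\le wv_{\rm lo}$, $\ wv_{\rm lo}\le wv\le wv_{\rm up}$, and $wv_{\rm up}\le wv$.

In each round, the opponent issues any safeable advisory. The ownship selects a bound $c_o$ on the intruder's acceleration and its own acceleration $a_o$. The intruder may then change $a_i$ any number of times before the ownship moves again.

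Taken literally, the model lets the ownship win by choosing $c_o=0$, which makes the intruder's test fail. That says nothing about collision avoidance. As in [2], we prove that the ownship wins with the worst-case bound $c_o=c$.

### 4.2 Implicit Formulation of the Safe Region

We state the regions of [2] after substituting the values of those quantified variables that are fixed by equations.

**Definition 4.1 (Safe and safeable regions [2]).**
$$
\begin{aligned}
L^{-1}(r,h,v,w,v_{\rm lo})&\equiv\forall s\in W(r)\ \ w(H_{\rm lo}(s)-h)>h_p,\\
L^{\epsilon}&\equiv\forall s\in W(r)\cap[0,\epsilon]\ \ w(H_{\rm lo}(s)-h)>h_p,\\
U^{\epsilon}&\equiv\forall s\in W(r)\cap[0,\epsilon]\ \ {-w}(H_{\rm up}(s)-h)>h_p,\\
L^{\rm safeable}&\equiv L^\epsilon\land\exists v^{\rm ex}\ L^{-1}\bigl(r-r_v\epsilon,\ h-H_{\rm lo}(\epsilon),\ V_{\rm lo}(\epsilon),\ w,\ v^{\rm ex}\bigr),\\
U^{\rm safeable}&\equiv U^\epsilon\land\exists v^{\rm ex}\ L^{-1}\bigl(r-r_v\epsilon,\ h-H_{\rm up}(\epsilon),\ V_{\rm up}(\epsilon),\ -w,\ v^{\rm ex}\bigr),\\
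C&\equiv wv_{\rm lo}\le wv_{\rm up}\land\bigl(L^{\rm safeable}\lor U^{\rm safeable}\bigr).
\end{aligned}
$$
Each occurrence of $L^{-1}$ uses the lower nominal trajectory determined by its own arguments.

**Lemma 4.2 (Safeable advisories have certificates).** *Let $(\sigma,H,V)=(w,H_{\rm lo},V_{\rm lo})$ if $L^{\rm safeable}$ holds, or $(\sigma,H,V)=(-w,H_{\rm up},V_{\rm up})$ if $U^{\rm safeable}$ holds. Then the state has a $\sigma$-certificate that equals $\sigma V$ on $[0,\epsilon]$. Consequently $C\to J$.*

*Proof.* Take a witness $v^{\rm ex}$, and let $(\tilde H,\tilde V)$ be the lower nominal trajectory with initial rate $V(\epsilon)$, sense $\sigma$, and target $v^{\rm ex}$. Join the two climb rates:
$$
f(s)=\begin{cases}
\sigma V(s)&\text{if } s\le\epsilon,\\
\sigma\tilde V(s-\epsilon)=\min\bigl(\sigma V(\epsilon)+a_{\rm lo}(s-\epsilon),\ \sigma v^{\rm ex}\bigr)&\text{if } s>\epsilon .
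\end{cases}
$$
By (2), $wV_{\rm lo}(0)\le wv$ and $V_{\rm up}(0)=v$, which gives (F1). Also by (2), $f$ is piecewise linear with slopes in $\{a_{\rm lo},0,-a_{\rm up}\}$. Its only possible jump is at $\epsilon$ and is downward. This gives (F2).

For (F3), let $s\in W(r)$. If $s\le\epsilon$, the required inequality is that of $L^\epsilon$ or $U^\epsilon$. If $s>\epsilon$, then $s-\epsilon\in W(r-r_v\epsilon)$, and the choice of $v^{\rm ex}$ gives
$$-\sigma h+\int_0^sf=\sigma\bigl(\tilde H(s-\epsilon)-(h-H(\epsilon))\bigr)>h_p .$$
Finally, $C\to J$ follows from the last assertion of Lemma 3.2. ∎

**Theorem 4.3 (Vertically-maneuvering intruder: correctness of safeable regions [2, Theorem 9.1]).** *Formula (4) is valid. The ownship has a winning strategy that always chooses $c_o=c$.*

*Proof.* We use $J$ as the invariant of the outer loop. It holds initially by Lemma 4.2, and it implies the postcondition by (3).

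Consider one round. If the opponent passes the test $?C$, then Lemma 4.2 gives a direction $\sigma$ for which $E_\sigma$ holds. At each of its moves in this round, the ownship plays
$$c_o=c,\qquad a_o=\sigma(a_{\rm lo}+c).$$
Its tests succeed because $c>0$ and $0<a_{\rm lo}+c\le a_{\max}$. Whenever the intruder passes its test,
$$\sigma v'=a_{\rm lo}+c-\sigma a_i>a_{\rm lo}.$$
Thus $\sigma v(s)\ge\sigma v(0)+a_{\rm lo}s$ during each execution of *motion*, with time $s$ measured from its start. If $E_\sigma$ holds at the start, this line is a $\sigma$-certificate, so $E_\sigma$ holds at the end by Lemma 3.2. No discrete step changes $r$, $h$, or $v$. Hence $E_\sigma$ is an invariant of all three inner loops, and $J$ holds when the round ends. ∎

### 4.3 Existence of a Subsequent Advisory

Safeability is also meant to provide liveness: the ownship should never win merely because no advisory passes $?C$. The converse of Lemma 4.2 supplies this.

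**Proposition 4.4 (Liveness).** *Under the assumptions init of (4), the following are equivalent for a state $(r,h,v)$:*

1. *$J$ holds;*
2. *some advisory satisfies both $C$ and $L^{-1}$;*
3. *some advisory satisfies $C$.*

*In particular, an advisory that is both safeable and safe exists in every state reached under the strategy of Theorem 4.3.*

*Proof.* Statement 2 implies 3, and 3 implies 1 by Lemma 4.2. Now suppose that $E_\sigma$ holds. Since $a_{\rm lo}>0$, there is a $T\ge\epsilon$ with
$$\sigma v+a_{\rm lo}T\ge0,\qquad \sigma(vT-h)+\tfrac12a_{\rm lo}T^2>h_p .$$
Take $w=\sigma$ and $v_{\rm lo}=v_{\rm up}=v+\sigma a_{\rm lo}T$. For $s\le T$, the quantity $\sigma(H_{\rm lo}(s)-h)$ is the parabola in $E_\sigma$. For $s\ge T$, it is nondecreasing and so stays above $h_p$. Thus $L^{-1}$ holds, and with it $L^\epsilon$.

Choose $v^{\rm ex}=v_{\rm lo}$. By (2), the subsequent nominal trajectory has $\tilde V(s)=V_{\rm lo}(\epsilon+s)$, so $H_{\rm lo}(\epsilon)+\tilde H(s)=H_{\rm lo}(\epsilon+s)$. The second conjunct of $L^{\rm safeable}$ is then $L^{-1}$ restricted to times at least $\epsilon$. Hence $C$ holds. ∎

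## 5 Safeability for a Compliant Pilot

The strategy of Theorem 4.3 may exceed $v_{\rm up}$ or begin a reversal early, both of which the game permits. The same two lemmas also protect a pilot who follows the advisory.

### 5.1 Model

**Definition 5.1 (Compliance).** A flight *complies* with an advisory if $u=wv$ satisfies the following at all but finitely many times:
$$u'\le a_{\rm up},\qquad u'\ge a_{\rm lo}\ \text{ if }u<wv_{\rm lo},\qquad u'\le0\ \text{ if }u>wv_{\rm up}.$$

This includes the event-triggered strategy described in [2],
$$
a_o=\begin{cases}
w(a_{\rm lo}+c)&\text{if } wv\le wv_{\rm lo},\\
0&\text{if } wv_{\rm lo}\le wv\le wv_{\rm up},\\
-wc&\text{if } wv_{\rm up}\le wv,
\end{cases}\tag{5}
$$
provided that each case is used only while its guard holds. Indeed, for $|a_i|<c$ the three cases put $u'$ in $(a_{\rm lo},a_{\rm lo}+2c)$, $(-c,c)$, and $(-2c,0)$, respectively. Compliance then follows from $a_{\rm up}>a_{\rm lo}+2c$ and $wv_{\rm lo}\le wv_{\rm up}$.

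### 5.2 Preservation of the Escape Region

**Theorem 5.2 (Compliant pilot: correctness of safeable regions).** *Assume init of (4). Suppose that a flight of duration $\tau\le\epsilon$ complies with an advisory that satisfies $C$ at time $0$. Then at every time in $[0,\tau]$ there is no NMAC and some advisory satisfies $C$.*

*Proof.* Fix $s\in[0,\tau]$. Since $u$ increases while it is below $wv_{\rm lo}$, it cannot drop below that value once it has reached it. So if $u(s)<wv_{\rm lo}$, then $u<wv_{\rm lo}$ on all of $[0,s]$, and $u(s)\ge u(0)+a_{\rm lo}s$. Likewise, if $u(s)>wv_{\rm up}$, then $u>wv_{\rm up}$ on all of $[0,s]$, and $u(s)\le u(0)$. In every case $u(s)\le u(0)+a_{\rm up}s$. By (2), these bounds give
$$wV_{\rm lo}(s)\le wv(s)\le wV_{\rm up}(s).$$
Hence $\sigma v\ge f$ on $[0,\tau]$ for the certificate $f$ of Lemma 4.2. Lemma 3.2, applied to each initial part of the flight, shows that $J$ holds throughout. Now use (3) and Proposition 4.4. ∎

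Applied round by round, this covers any sequence of safeable advisories, each obeyed for at most time $\epsilon$.

## 6 Safety for the Other Encounter Models

Models 1–6 of [2] have the same postcondition as (4). They differ from it in their domain constraints and inner loops, which our argument does not depend on, and in the following respects.

| Model in [2] | Intruder | Region | Duration of a round |
|---|---|---|---|
| 1 | $a_i=0$ | $L^{-1}$ | unbounded |
| 2 | $-c<a_i<c$ | $L^{-1}$ | unbounded |
| 3 | $a_i=0$, varies $r_v\in[0,v_{\max}]$ | $L^{-1}$ for all $r_v\in[0,v_{\max}]$ | unbounded |
| 4 | $a_i=0$ | $C^\epsilon$ | at most $\epsilon$ |
| 5 | as in (4) | $C^\epsilon$ | at most $\epsilon$ |
| 6 | $a_i=0$ | $C$ | at most $\epsilon$ |

Here $C^\epsilon\equiv wv_{\rm lo}\le wv_{\rm up}\land(L^\epsilon\lor U^\epsilon)$. In Models 1–3, the opponent may also keep the previous advisory without a test. In Models 4 and 5, a negative $\epsilon$ encodes the absence of a time bound, which we write as $\epsilon=\infty$.

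The printed preconditions of Models 3–6 do not constrain $a_{\max}$. Some constraint is necessary, since the ownship fails its test when $a_{\max}<0$. We use the one printed in Models 1, 2, and 7.

**Corollary 6.1.** *Put $c=0$ in Models 1, 3, 4, and 6. Each of Models 1–6 of [2] is valid under its preconditions together with $a_{\max}\ge a_{\rm lo}+c$. In Model 5, the ownship wins with $c_o=c$.*

*Proof.* The ownship plays as in Theorem 4.3, which ensures $\sigma v'\ge a_{\rm lo}$. For Model 6 the proof is unchanged.

In Models 1 and 2, the region says that $wV_{\rm lo}$ is a $w$-certificate. Take $\sigma=w$ and use $E_w$, with $w=\pm1$, as the invariant. Keeping the previous advisory preserves it.

For Model 3, repeat this argument with the window
$$\{s\ge0:\ |r-d|\le r_p\text{ for some }d\in[0,v_{\max}s]\}.$$
The region says that $wV_{\rm lo}$ is a $w$-certificate for this window. Lemma 3.2 uses the horizontal motion only through (1), which still holds because $0\le r(0)-r(\tau)\le v_{\max}\tau$. The proof of (3) is unchanged.

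For Models 4 and 5, use the window $W(r)\cap[0,\epsilon-t]$. It satisfies (1) because $t'=1$. After $t:=0$, the region says that $wV_{\rm lo}$ is a $w$-certificate or that $-wV_{\rm up}$ is a $(-w)$-certificate. For the corresponding $\sigma$, the formula $E_\sigma\land t\le\epsilon$ is invariant during the round, by Lemma 3.2 and the domain constraint $t\le\epsilon$. It implies the postcondition by taking $s=0$. The postcondition itself serves as the outer invariant, and it holds initially by taking $s=0$ in $C^\epsilon$. ∎

## 7 Discussion

The proof of Theorem 4.3 consists of the identities (2), two lemmas, and one invariant argument. The mechanized proof takes 2782 tactic steps and 1404 seconds to check, of which 1163 seconds are spent on real arithmetic [2, Table 2]. Tactic steps and lines of prose are different units, and our proof has not been machine checked. The simplification lies in three changes to the argument:

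- **Climb rates replace altitudes.** Each nominal rate is a minimum of two affine functions. The single condition (F2) covers every ordering of the switching times, as well as initial overcompliance.
- **Only the passing direction matters.** Both senses of advisory, and both strengthening and reversal, are handled together through $\sigma$.
- **The invariant forgets the advisory.** The formula $E_\sigma$ contains no target rate, clock, or existential witness. Its preservation needs no case distinction among the three domains of *motion*. By Proposition 4.4, the invariant $J$ still describes exactly the states that admit a safeable advisory.

Our winning strategy also needs no event detection. This matters because the innermost loop of (4), as printed in [2], lets the intruder cross an event boundary without returning control to the ownship. Strategy (5) then needs the proviso of Section 5.1.

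For example, take $r=r_v=0$, $r_p=h_p=1$, $h=-2$, $v=1$, $c=2$, $a_{\rm lo}=1$, $a_{\rm up}=6$, and $a_{\max}=\epsilon=3$. The advisory $(w,v_{\rm lo},v_{\rm up})=(1,0,2)$ satisfies $C$ with $v^{\rm ex}=0$, and (5) selects $a_o=0$. The intruder can use $a_i=1$ for one time unit in the middle domain and two in the lower domain. This reaches $h=-\tfrac12$, an NMAC. The example concerns only the printed model, as we have not examined the KeYmaera X files. Theorem 4.3 covers the game as printed, and Theorem 5.2 covers (5) with the intended event handling.

As in [2], targets are arbitrary real relative climb rates. Proposition 4.4 does not assert that the advisory it constructs belongs to the finite list used by ACAS X.

## 8 Related Work

Cleaveland, Mitsch, and Platzer [2] is the closest work. The games, the regions in the form used here, the statement of the main theorem, and strategy (5) are theirs. So is the idea of adding $c$ to the ownship's acceleration to cancel the intruder's. We use their definitions but none of their results, and we know of no other proof of their main theorem.

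Jeannin et al. [3] develop safe regions, nominal trajectories, and safeability for a non-maneuvering intruder. The bracketing of a compliant flight between two nominal trajectories in Theorem 5.2 follows their reasoning. Kouskoulas et al. [6] bound the altitudes of accelerating aircraft by envelopes, for given sequences of maneuvers. They separate the horizontal analysis from the vertical one, as the window $W$ does here.

Julian et al. [4] construct safeable regions from the strongest available strengthening and reversal. For a finite list of advisories, they compute where none is safeable. Proposition 4.4 identifies the corresponding set when targets are unrestricted.

Squires et al. [9] and Chen et al. [1] obtain invariant sets from a fixed evasive or backup maneuver. Kabra et al. [5] use fallback actions in a similar way to synthesize control envelopes through hybrid games. The region $E_\sigma$ is an instance of this idea, and Lemma 3.2 is an elementary comparison argument of the classical kind.

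Prebet and Platzer [8] use refinement to simplify a different ACAS X proof. They transfer safety from the implicit to the explicit region in the single-player model of [3], taking the theorem for the implicit region as given.

## 9 Conclusion and Future Work

In the ACAS X game with constant horizontal closure and $a_{\max}\ge a_{\rm lo}+c$, a safeable advisory exists exactly when one of two parabolas clears the intruder. One integral comparison shows that this condition is preserved, both by an escape maneuver and by compliance with a safeable advisory for at most time $\epsilon$. This gives a short proof of the main theorem of [2]. A natural next step is to mechanize the argument in KeYmaera X, where the invariant $J$ is a first-order formula of real arithmetic.

## References

[1] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames. Backup control barrier functions: Formulation and comparative study. arXiv:2104.11332, 2021.

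[2] R. Cleaveland, S. Mitsch, and A. Platzer. Formally verified next-generation airborne collision avoidance games in ACAS X. *ACM Transactions on Embedded Computing Systems* 22(1), Article 10. arXiv:2106.02030, 2021. Numbering and printed models refer to the arXiv version.

[3] J.-B. Jeannin, K. Ghorbal, Y. Kouskoulas, A. Schmidt, R. Gardner, S. Mitsch, and A. Platzer. A formally verified hybrid system for safe advisories in the next-generation airborne collision avoidance system. *International Journal on Software Tools for Technology Transfer* 19(6):717–741, 2017.

[4] K. D. Julian, S. Sharma, J.-B. Jeannin, and M. J. Kochenderfer. Verifying aircraft collision avoidance neural networks through linear approximations of safe regions. arXiv:1903.00762, 2019.

[5] A. Kabra, J. Laurent, S. Mitsch, and A. Platzer. CESAR: Control envelope synthesis via angelic refinements. In *TACAS*, LNCS 14570, pages 144–164, 2024.

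[6] Y. Kouskoulas, D. Genin, A. Schmidt, and J.-B. Jeannin. Formally verified safe vertical maneuvers for non-deterministic, accelerating aircraft dynamics. In *Interactive Theorem Proving*, 2017.

[7] A. Platzer. Differential game logic. *ACM Transactions on Computational Logic* 17(1):1:1–1:51, 2015.

[8] E. Prebet and A. Platzer. Refactoring-as-propositions: Proved refactoring of hybrid systems via proved refinements. arXiv:2605.15001, 2026.

[9] E. Squires, P. Pierpaoli, R. Konda, S. Coogan, and M. Egerstedt. Composition of safety constraints for fixed-wing collision avoidance amidst limited communications. arXiv:1906.03771, 2019.
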